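\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\Descend}{\mathrm{Descend}}

\title{Slight Heterogeneity Is Almost as Hard as Arbitrary Heterogeneity in High-Dimensional Non-Convex Decentralized Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

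\begin{document}
\maketitle

\begin{abstract}
Primal-dual methods for decentralized learning have convergence rates in which the heterogeneity of the data does not appear. This is an advantage when the nodes differ greatly, but it leaves open whether much faster methods exist when they differ only slightly. We answer this question for non-convex objectives. Suppose that every local objective is $L$-smooth, the initial gap is at most $\Delta$, and every local gradient is everywhere within $\zeta$ of the global gradient. Let $\eps$ be the target gradient norm, put $T=L\Delta/\eps^2$, and assume that $T$ and $\zeta/\eps$ exceed a universal constant. On a fixed connected graph, in dimension $d=\tilde\Omega(T^2)$ and with messages of $\tilde\Theta(d)$ bits, we prove that the optimal number of communication rounds is of order
\[
T\exp\left(-\Theta\left(\frac{\eps}{\zeta}\sqrt{\log T}\right)\right).
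\]
Thus $T^{1-o(1)}$ rounds are needed even with two nodes and with $\zeta$ a constant multiple of $\eps$. The lower bound covers all randomized protocols with unlimited local computation. The upper bound is attained by a new deterministic method that minimizes one local objective exactly over balls.
\end{abstract}

\section{Introduction}
In decentralized learning, nodes that hold different data train a common model by exchanging messages with their neighbors. The main cost is often the number of communication rounds. How this cost depends on the differences between the nodes is usually expressed through a bound $\zeta$ on the distance between the local and global gradients.

The rate of the Gossip algorithm deteriorates as $\zeta$ grows \cite{lian,koloskova}. Primal-dual methods such as Edge-Consensus Learning (ECL) \cite{niwa} were designed to avoid this. Takezawa, Niwa and Yamada \cite{takezawa} introduced a generalization, the G-ECL, and proved a non-convex rate that does not involve $\zeta$. With exact gradients and a fixed graph, it reaches gradient norm $\eps$ in $\mathcal O(T)$ rounds, where $T=L\Delta/\eps^2$.

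A guarantee that ignores $\zeta$ cannot benefit when $\zeta$ is small. If $\zeta<\eps/2$, no communication is needed at all, so one might expect a few rounds to suffice when $\zeta$ is a constant multiple of $\eps$. The known lower bounds allow this. The $\Omega(T)$ bounds of \cite{sun,lu,yuan,fedpd} place no limit on $\zeta$, and Zhang et al.\ \cite{fedpd} explicitly ask whether a finite $\zeta$ saves rounds. The bound of Patel et al.\ \cite{patel} takes $\zeta$ into account, but it is $\Omega(\min\{\zeta^2/\eps^2,T\})$, which is a constant in this regime. All of these bounds also restrict how iterates are formed from gradients. They do not cover a primal-dual method that solves its non-convex local subproblems globally.

We close this gap for high-dimensional smooth problems with $\zeta\ge C\eps$ and $T\ge C$, where $C$ is a universal constant. Table~\ref{tab} compares the bounds. We make the following contributions.
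\begin{itemize}
\item We prove that every randomized protocol with $B$-bit messages needs $\Omega(Te^{-C\eps\sqrt{\log T}/\zeta})$ rounds on every connected graph with $n\ge2$ nodes, provided that $d\ge CT^2\log(nBT)$. Each node may know its own objective completely (Sec.~\ref{sec:results}).
\item We give a method that matches this bound on any fixed graph, up to the constant in the exponent. It uses exact local values and gradients, exact local minimization, and messages of $\mathcal O(d\log(ndT))$ bits (Secs.~\ref{sec:method} and \ref{sec:results}).
\item We deduce that, on a fixed graph and in high dimension, the better of two simple strategies is optimal up to a factor $R^{o(1)}$ after $R$ rounds. One is not to communicate. The other is to run a method with an $\mathcal O(L\Delta/R)$ rate independent of $\zeta$ (Sec.~\ref{sec:discussion}).
\end{itemize}

\textbf{Notation:} We use $[n]=\{1,\dots,n\}$, the Euclidean norm $\|\cdot\|$, and the entrywise positive and negative parts $v^+=\max\{v,0\}$ and $v^-=\max\{-v,0\}$. The relation $a\lesssim b$ means $a\le Cb$ for a universal constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

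\begin{table}[t]
\centering
\caption{Rounds needed to reach gradient norm $\eps$ with exact gradients on a fixed graph, where $T=L\Delta/\eps^2$. The conditions for our bounds are in Theorem~\ref{thm}.}
\label{tab}
\small
\begin{tabular}{lll}
\toprule
 & Rounds & Scope\\
\midrule
Gossip \cite{koloskova} & $\mathcal O((1+\zeta/\eps)T)$ & \\
G-ECL \cite{takezawa} & $\mathcal O(T)$ & exact initial correction terms\\
Upper bound (this work) & $\mathcal O(Te^{-c\eps\sqrt{\log T}/\zeta})$ & exact local minimization\\
\midrule
Lower bounds \cite{sun,lu,yuan,fedpd} & $\Omega(T)$ & span or zero-respecting methods, $\zeta$ unrestricted\\
Lower bound \cite{patel} & $\Omega(\min\{\zeta^2/\eps^2,T\})$ & zero-respecting methods\\
Lower bound (this work) & $\Omega(Te^{-C\eps\sqrt{\log T}/\zeta})$ & all $B$-bit protocols, $\zeta\ge C\eps$, large $d$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminary}
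This section fixes the problem and the class of algorithms. Related work is discussed further in Sec.~\ref{sec:related}.

\subsection{Problem Setting}
The network is a connected undirected graph on $[n]$ with $n\ge2$. Node $i$ holds a differentiable function $f_i:\R^d\to\R$. The goal is to find $\hat\bx$ such that
\[
\|\nabla f(\hat\bx)\|\le\eps,\qquad\text{where } f=\frac1n\sum_{i=1}^n f_i .
\]
Let $D$ be the diameter of the graph. Let $D_0$ be the largest distance between two sets of at least $n/4$ nodes each. Always $1\le D_0\le D$, and $D_0\asymp D$ for rings, two-dimensional tori and complete graphs.

\subsection{Edge-Consensus Learning and General Protocols}
In the exact form of the ECL, node $i$ minimizes $f_i$ plus a quadratic determined by its dual variables. It then sends a separate vector to each neighbor. For non-convex $f_i$, this minimization is replaced in practice by gradient steps \cite{niwa,takezawa}. The following model contains finite-precision implementations of both forms, with any number of local steps.

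\begin{definition}[Protocol]
In a $B$-bit protocol, node $i$ knows the graph, the problem parameters, the whole function $f_i$, and a shared random string. In each round it sends $B$ bits to each neighbor. These bits may be any function of what it knows and has received. After the last round, node $1$ outputs $\hat\bx$.
\end{definition}

\section{Recursive Extrapolated Descent}
\label{sec:method}
Our method rests on a dichotomy. If a descent path continues in nearly the same direction, its next part can be guessed. Node $1$ can correct the guess by minimizing $f_1$ over a small ball, because $f-f_1$ is $\zeta$-Lipschitz. If instead the path turns, its displacement is smaller than its length. The decrease per unit of displacement then grows, which makes later guesses more tolerant of error.

We apply this dichotomy recursively. The procedure $\Descend_0$ takes a block of normalized gradient steps. The procedure $\Descend_{j+1}$ calls $\Descend_j$, tries to extrapolate the resulting displacement, and calls $\Descend_j$ again. We measure a move from $\bx$ to $\bx'$ by
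\[
\sqrt{(f(\bx)-f(\bx'))^2-\beta^2\|\bx'-\bx\|^2},
\]
where $\beta\asymp\eps$ decreases slightly from one level to the next. Suppose that there are $J$ levels, with $J$ large compared with $\zeta^2/\eps^2$. In both cases of the dichotomy, a level multiplies the guaranteed value of this measure by $2+\Omega(\eps/(\zeta\sqrt J))$, while the cost essentially doubles. Taking $J\asymp\log T$ gives the saving. The update procedure is stated in Sec.~\ref{sec:procedure}.

\section{Setup}
We use three assumptions.
\begin{assumption}[$L$-smoothness]\label{as1}
Every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Initial Gap]\label{as2}
$f(\mathbf 0)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}[Uniformly Bounded Heterogeneity]\label{as3}
$\|\nabla f_i(\bx)-\nabla f(\bx)\|\le\zeta$ for all $i$ and $\bx$.
\end{assumption}
Assumption~\ref{as3} is the one used in \cite{fedpd}. It implies the mean-square condition of \cite[Assumption 6]{takezawa}, so our lower bound also holds under that condition. Under the mean-square condition, our upper bound holds with $\sqrt n\zeta$ in place of $\zeta$.

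Let $R^\star$ be the least number of rounds in which some $B$-bit protocol achieves $\|\nabla f(\hat\bx)\|\le\eps$, with probability at least $1/2$, on every instance that satisfies Assumptions~\ref{as1}--\ref{as3}.

\section{Complexity Results}
\label{sec:results}
The proofs are in Secs.~\ref{sec:upper} and \ref{sec:lower}.

\subsection{Main Theorem}
\begin{theorem}\label{thm}
There are universal constants $c,C>0$ such that the following holds whenever $T=L\Delta/\eps^2\ge C$ and $\zeta\ge C\eps$.

\textbf{Lower bound:} If $d\ge CT^2\log(nBT)$, then
\[
R^\star\ge c\,D_0\,T\exp\left(-C\,\frac{\eps}{\zeta}\sqrt{\log T}\right).
\]

\textbf{Upper bound:} If $B\ge Cd\log(ndT)$, then a deterministic protocol gives
\[
R^\star\le C\,D\,T\exp\left(-c\,\frac{\eps}{\zeta}\sqrt{\log T}\right).
\]
\end{theorem}

Both parts apply when $B=\lceil Cd\log(ndT)\rceil$ and $d$ is at least a large constant times $T^2\log(nT)$. The lower bound also allows messages whose length is exponential in $d/T^2$.

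\textbf{Limitation:} The two constants in the exponent differ, and the range $\eps/2\le\zeta<C\eps$ is not covered. The dependence on the graph is tight when $D_0\asymp D$. The upper bound concerns communication only. Its local problems can be computationally intractable, and with our constants the saving appears only for extremely large $T$.

\subsection{Discussion}
\label{sec:discussion}
First, fix the ratio $\zeta/\eps\ge C$. The lower bound is then $T^{1-o(1)}$. Hence no protocol with messages of length polynomial in $d$ has a dimension-free guarantee of $h(\zeta/\eps)\,T^{1-a}$ rounds, for any function $h$ and any $a>0$. In particular, the bound $\min\{\zeta^2/\eps^2,T\}$ of \cite{patel} cannot be attained by such protocols.

Second, the lower bound can be restated as a convergence rate.
\begin{corollary}\label{cor}
There are universal constants $c',C'>0$ with the following property. Let $\zeta>0$, $R\ge2$ and $d\ge C'R^3\log(nB)$. For every $R$-round $B$-bit protocol, there is an instance satisfying Assumptions~\ref{as1}--\ref{as3} on which, with probability greater than $1/2$,
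\[
\|\nabla f(\hat\bx)\|^2\ge c'\min\left\{\zeta^2,\ \frac{L\Delta}{R}\,e^{-C'\sqrt{\log R}}\right\}.
\]
\end{corollary}
The first term is attained without communication. Since $f$ is smooth and bounded below, it has points with arbitrarily small gradient. For any $\eps>2\zeta$, node $1$ can therefore choose a point with $\|\nabla f_1\|\le\eps-\zeta$, and there $\|\nabla f\|\le\eps$. On a fixed graph, the second term is attained up to $R^{o(1)}$ by any method with an $\mathcal O(L\Delta/R)$ rate. In this worst-case sense, a rate that ignores $\zeta$ loses almost nothing once the target accuracy is a sufficiently small constant fraction of $\zeta$.

\section{Conclusion}
We determined, up to the constant in the exponent, how uniformly bounded heterogeneity $\zeta\ge C\eps$ affects the round complexity of high-dimensional smooth non-convex optimization on a fixed graph. With messages of $\tilde\Theta(d)$ bits and unlimited local computation, the largest possible saving over $L\Delta/\eps^2$ rounds is $\exp(\Theta(\eps\sqrt{\log T}/\zeta))$. The exact ratio $\zeta/\eps$ at which communication becomes expensive remains open.

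\appendix
\section{Related Work}
\label{sec:related}
\subsection{Lower Bounds for Optimization}
The usual distributed lower bounds split a chain function between the nodes \cite{arjevani,sun,lu,yuan}. In the non-convex case they build on the chain of Carmon et al.\ \cite{carmon}. The closest results to ours are \cite{patel} and \cite{fedpd}. In rate form, the communication term in \cite{patel} is $\min\{\zeta^2,L\Delta\}/R$ when the Hessians are not assumed to be similar. Corollary~\ref{cor} replaces $\zeta^2/R$ by $\zeta^2$, at the price of a factor $R^{o(1)}$ in the other term. For $\zeta\gg\eps$, the primal-dual method of \cite{fedpd} skips a fraction of order $\eps^2/\zeta^2$ of its rounds. Kornowski \cite{kornowski} constructs hard Lipschitz functions for the different problem of nonsmooth stationarity in an oracle model.

\subsection{Communication Complexity}
Lower bounds without span assumptions are known for the number of bits in distributed optimization \cite{korhonen} and in local search \cite{bdn}. We reduce from pointer chasing \cite{nw}. Lemma~\ref{lem:pc} is a standard round-elimination argument \cite{mnsw,sen}, included for completeness. Transferring such bounds to networks is also standard \cite{nanongkai}.

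\subsection{Geometry of Descent Paths}
Bourgain \cite{bourgain} showed that a binary tree of depth $N$ embeds in Hilbert space with optimal distortion of order $\sqrt{\log N}$; see also \cite{lnp}. Two ideas that we use come from this literature. One is to record a path at all scales. The other is that an efficient path must be nearly straight at most scales. Exact minimization over balls is studied in \cite{brox}.

\section{Update Procedure of Recursive Extrapolated Descent}
\label{sec:procedure}
Replace $f_i(\bx)$ by $(L/\eps^2)f_i(\eps\bx/L)$. Then $L=\eps=1$, $\Delta=T$, and $f-f_1$ is $K$-Lipschitz with $K=\zeta/\eps\ge1$. Put $c_1=1/3000$ and
\[
J=\lfloor\tfrac12\log_2T\rfloor,\qquad \beta_j=\tfrac14(1-1/J)^{j/2},\qquad \Psi_j=\frac{J^2}{8}\left(4+\frac{c_1}{K\sqrt J}\right)^{j/2}.
\]
We may assume $J\ge2$, so $\beta_j\in[1/8,1/4]$ for $j\le J$.

Node $1$ runs the method on the lattice $(50\sqrt d)^{-1}\mathbb Z^d$, whose covering radius is $0.01$. A \emph{query} at a lattice point $\bx$ returns $f(\bx)-f(\mathbf 0)$ within $1/2$ and $\nabla f(\bx)$ within $0.1$.

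\medskip\noindent\textbf{$\Descend_0(\bx)$.} Repeat the following $J^2$ times and return the final point. Query a gradient estimate $\mathbf g$ at $\bx$. If $\|\mathbf g\|\le0.9$, halt the whole method and output $\bx$. Otherwise replace $\bx$ by a lattice point nearest to $\bx-\mathbf g/(2\|\mathbf g\|)$.

\medskip\noindent\textbf{$\Descend_{j+1}(\bx)$.}
\begin{enumerate}
\item Set $\bx_1=\Descend_j(\bx)$, $\bw_1=\beta_j(\bx_1-\bx)/\Psi_j$, $\gamma_1=\sqrt{1+\|\bw_1\|^2}$ and $\varrho=\Psi_j/(100K\gamma_1)$.
\item If $\gamma_1^2>J$, go to Step 4. Otherwise take the segment with center $\bx_1$, direction $\bw_1$ and half-length $4\gamma_1\Psi_j/\beta_j$. Choose $\mathcal O(K\gamma_1^2)$ centers such that every point of the segment is within $\varrho/2$ of one of them.
\item For each center, let $\by$ minimize $f_1$ over the lattice points within distance $\varrho$ of it. Query $\bx_1$ and $\by$. Accept $\by$ if the estimate of $f(\bx_1)-f(\by)$ is at least $1+\sqrt{\Psi_j^2/4+\beta_j^2\|\by-\bx_1\|^2}$.
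\item If some $\by$ was accepted, return $\Descend_j(\by)$ for one such $\by$. Otherwise return $\Descend_j(\bx_1)$.
\end{enumerate}
The method starts at $\mathbf 0$. It iterates $\Descend_J$ if $K\le c_1\sqrt J$, and $\Descend_0$ otherwise.

\section{Proof of the Upper Bound in Theorem~\ref{thm}}
\label{sec:upper}
\begin{lemma}[Descent Lemma]\label{lem:descent}
Suppose that $j=0$, or that $j\le J$ and $K\le c_1\sqrt J$. Then $\Descend_j(\bx)$ makes $\mathcal O(2^jJ^2)$ queries. If it returns $\bx'$, then
\[
f(\bx)-f(\bx')\ge\sqrt{\Psi_j^2+\beta_j^2\|\bx'-\bx\|^2}.
\]
\end{lemma}
\begin{proof}
Step 3 makes $\mathcal O(KJ)=\mathcal O(J^2)$ queries, which gives the query count.

A gradient step has length at most $0.51$. It decreases $f$ by at least $0.9\cdot0.49-0.1\cdot0.51-0.51^2/2>1/4$. Since $(1/8)^2+(0.51/4)^2<(1/4)^2$, the claim holds for $j=0$.

Assume the claim for $j$. In particular $\bw_1\ne\mathbf 0$. If a point is accepted, the three consecutive moves satisfy the inequality with $\Psi_j$, $\Psi_j/2$ and $\Psi_j$. By the triangle inequality, their composition satisfies it with $2.5\Psi_j\ge\Psi_{j+1}$ and $\beta_j\ge\beta_{j+1}$.

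Otherwise, let $\bx_2=\Descend_j(\bx_1)$ and define
\[
\bw_2=\beta_j(\bx_2-\bx_1)/\Psi_j,\qquad\gamma_2=\sqrt{1+\|\bw_2\|^2},\qquad\Xi=\gamma_1\gamma_2-\langle\bw_1,\bw_2\rangle-1\ge0 .
\]
Using $(\gamma_1+\gamma_2)^2-\|\bw_1+\bw_2\|^2=4+2\Xi$, we get
\begin{align}
\frac{(f(\bx)-f(\bx_2))^2-\beta_{j+1}^2\|\bx_2-\bx\|^2}{\Psi_j^2}
&\ge\Big(1-\frac1J\Big)(4+2\Xi)+\frac{(\gamma_1+\gamma_2)^2}{J}\notag\\
&\ge4+\Xi+\frac{\gamma_1^2-1}{J}.\label{eq:lorentz}
\end{align}
If $\gamma_1^2>J$, this is at least $4.5$ and we are done. If $\gamma_1^2\le J$, we claim that
\begin{equation}\label{eq:turn}
\Xi\ge c_1^2/(K\gamma_1)^2 .
\end{equation}
Given Eq.~\eqref{eq:turn}, the AM--GM inequality bounds Eq.~\eqref{eq:lorentz} below by $4+2c_1/(K\sqrt J)-1/J$. This is at least $4+c_1/(K\sqrt J)$, as required.

Suppose that Eq.~\eqref{eq:turn} fails, so $\Xi\le1$. We have
\[
1+\Xi\ge\gamma_1\gamma_2-\|\bw_1\|\|\bw_2\|\ge\tfrac12(\gamma_1/\gamma_2+\gamma_2/\gamma_1),
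\]
and hence $\gamma_2\le4\gamma_1$. Write $\bw_2=a\bw_1/\|\bw_1\|+\bw^\perp$ with $\bw^\perp\perp\bw_1$. Then
\[
(1+\Xi)^2=(\gamma_1\gamma_2-a\|\bw_1\|)^2\ge(\gamma_1^2-\|\bw_1\|^2)(\gamma_2^2-a^2)=1+\|\bw^\perp\|^2,
\]
so $\|\bw^\perp\|^2\le3\Xi$. Since $|a|\le4\gamma_1$, the point $\bx_2$ is within $8\Psi_j\sqrt{3\Xi}\le\varrho/2$ of the segment in Step 2. It is therefore a lattice point in one of the balls.

The minimizer $\by$ for that ball satisfies $f_1(\by)\le f_1(\bx_2)$ and $\|\by-\bx_2\|\le2\varrho$. Thus $f(\by)\le f(\bx_2)+2K\varrho$, and
\begin{align*}
f(\bx_1)-f(\by)-\sqrt{\Psi_j^2/4+\beta_j^2\|\by-\bx_1\|^2}
&\ge\Psi_j\Big(\gamma_2-\sqrt{\gamma_2^2-3/4}\Big)-3K\varrho\\
&\ge\frac{3\Psi_j}{32\gamma_1}-\frac{3\Psi_j}{100\gamma_1}\ge\frac{J^{3/2}}{128}\ge2 .
\end{align*}
The last step uses $J\ge c_1^{-2}$. So $\by$ would have been accepted, a contradiction.
\end{proof}

\begin{proof}[Proof of the upper bound]
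Any output has gradient norm at most $1$. If $K\le c_1\sqrt J$, at most $T/\Psi_J$ calls of $\Descend_J$ can return. The number of queries is then
\[
\mathcal O\big((T/\Psi_J+1)2^JJ^2\big)=\mathcal O\big(Te^{-c\sqrt{\log T}/K}+\sqrt T\log^2T\big),
\]
and the first term dominates. If $K>c_1\sqrt J$, there are $\mathcal O(T)$ queries, and the exponential factor in the theorem is bounded below.

A query takes $2D$ rounds: the point is broadcast along a shortest-path tree, and the answers are summed on the way back. By Lemma~\ref{lem:descent}, all iterates have norm at most $8T$, so all queried points have norm $\mathrm{poly}(T)$. Since $\|\nabla f(\mathbf 0)\|\le\sqrt{2T}$, the quantities requested are also of size $\mathrm{poly}(T)$.

Each node rounds $f_i(\bx)-f_i(\mathbf 0)$ and the entries of $\nabla f_i(\bx)$ to multiples of $1/(10\sqrt d)$. The resulting integers have sums of size $\mathrm{poly}(ndT)$, so they can be added modulo an integer of that size. Messages of $\mathcal O(d\log(ndT))$ bits suffice.
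\end{proof}

\section{Proof of the Lower Bound in Theorem~\ref{thm}}
\label{sec:lower}
We construct a function whose approximate stationary points reveal a hidden string of $N=2^J$ symbols. A clock variable earns a reward for each symbol. The private parts of the objective are only $\mathcal O(K)$-Lipschitz. To penalize a false guess of $2^\ell$ symbols, we therefore record the string in vectors whose length is about $2^\ell/K$ times the reward per symbol. Such records are needed at every level $\ell$.

The difficulty is that every level resists the clock. Gradients $b_\ell$ on the records absorb a fraction of about $\sum_\ell b_\ell/K$ of its driving force. This can be $\sqrt J/K\gg1$ even when $\|b\|\le1$, which would create false stationary points. We make the resistance multiplicative. A record that lags behind lowers the reward rate, and it shrinks all finer records in the same proportion. An initial rate of $\exp(\mathcal O(1+\sqrt J/K))$ then survives all levels.

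Sec.~\ref{sec:scalar} builds this mechanism for the lengths of the records. Sec.~\ref{sec:lift} hides the string in their directions. Sec.~\ref{sec:comm} completes the proof.

\subsection{Additional Notation}
Fix $K\ge1$ and $N=2^J\ge8$, and let $G=\exp(2+2\sqrt J/K)$.

A \emph{block} is a pair $I=(\ell,k)$ with $0\le\ell\le J$ and $1\le k\le N/2^\ell$. Its \emph{level} is $\ell$ and its \emph{depth} is $k2^\ell$. We write $\ell$ and $\ell'$ for the levels of $I$ and $I'$. The start time, age, window and scale of $I$ are
\[
t_I=(k+1)2^\ell,\quad u_I(s)=\frac{s-t_I}{2^\ell},\quad W_I=\{s:-2<u_I(s)<6\},\quad S_I=S_\ell=2^{3\ell/4}+\frac{2^\ell}{K}.
\]
All windows lie in $(0,\infty)$, and a given time lies in at most $8$ windows of each level. Moreover,
\begin{equation}\label{eq:S}
2^{3/4}\le\frac{S_{\ell+1}}{S_\ell}\le2,\qquad\frac{S_\ell}{2}\le2^\ell\le\min\{S_\ell^2,KS_\ell\},\qquad\sum_{\ell}\Big(\frac{S_\ell}{2^\ell}\Big)^2\lesssim1+\frac{J}{K^2}\le G.
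\end{equation}

A block $(\ell,k)$ has up to two \emph{guides}.
\begin{itemize}
\item Its \emph{predecessor} is $(\ell-1,2k)$ if $\ell\ge1$, and $(0,k-1)$ if $\ell=0$ and $k\ge2$. If the block has age at least $0$, its predecessor has age at least $1$.
\item Its \emph{heir} is $(\ell+1,\lceil k/2\rceil)$, if $\ell<J$. The heir starts at most $2^{\ell+1}$ later. So if the block has age at least $4$, its heir has age at least $1$.
\end{itemize}
Each block guides at most four blocks. The depth of a block exceeds that of a guide by at most one.

Given $\theta=(\theta_I)_I$, call $I$ \emph{small} if $\theta_I\le2S_I$. Call $I$ \emph{locked} if $I\ne(0,1)$ and both $I$ and all its guides are small. Let $U$ be the set of blocks that are not locked.

For a vector $v$ indexed by blocks, let $\|v\|_{I,j}$ be its norm over the blocks of level $\ell-j$ whose windows meet $W_I$. There are $\mathcal O(2^j)$ such blocks. For fixed $j$, each block is counted for $\mathcal O(1)$ choices of $I$. Hence
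\begin{equation}\label{eq:T}
(\cT v)_I=\sum_{j\ge0}2^{-j/4}\|v\|_{I,j}\qquad\text{satisfies}\qquad\|\cT v\|\lesssim\|v\|.
\end{equation}

\subsection{The Clock Function}
\label{sec:scalar}
Fix smooth functions on $\R$, with bounded first and second derivatives, as follows.
\begin{itemize}
\item $\eta$ is nondecreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1/4,\infty)$.
\item $\omega$ takes values in $[0,1]$, equals $1$ on $[-1,5]$, vanishes outside $(-2,6)$, and is nonincreasing on $[-1,\infty)$.
\item $\sigma$ is nondecreasing, vanishes on $(-\infty,1/2]$, and is constant on $[5,\infty)$. It satisfies $\sigma(u)\le4u$ for $u\ge0$, with equality on $[1,4]$.
\item $\chi$ is nondecreasing, bounded below, and the identity on $[-1,\infty)$.
\item $\bar\chi$ is bounded and is the identity on $[-1,7]$.
\end{itemize}
Let $\psi$ be the Huber function on $[0,\infty)$, given by $\psi(0)=0$ and $\psi'(\rho)=\min\{\rho,K\}$.

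The variables are a clock $t\in\R$ and two numbers $\pi_I,\theta_I$ for each block. Write $p_I=\pi_I/S_I$ for the progress claimed by $I$. The lag of $I$ at time $s$ is
\[
h_I(s)=\omega(u_I(s))\,\eta(u_I(s)-p_I).
\]
Let $H_\ell(s)\in[0,8]$ be the sum of the lags on level $\ell$. Let $H_{>\ell}$, $H_{<\ell}$ and $H$ be the sums over the higher levels, the lower levels and all levels. Define
\[
G_I=1+Ge^{-H_{>\ell}(t_I)},\qquad a_I=S_IG_I .
\]
Each block has two residuals, one for a deadline and one for its claim:
\[
r_I^{\rm d}=\big(a_I\sigma(u_I(t))-S_I\chi(\theta_I/S_I)\big)^+,\qquad r_I^{\rm c}=\big(12a_I\bar\chi(p_I)-S_I\chi(\theta_I/S_I)\big)^+ .
\]
Put $r_I=\|(r_I^{\rm d},r_I^{\rm c})\|$ and $\rho^2=\sum_Ir_I^2$. The clock function is
\[
\Phi(t,\pi,\theta)=-c_0\int_0^t\big(Ge^{-H(s)}-H(s)\big)\,ds+\psi(\rho)+G\big((t-N-2)^+\big)^2+C_0G^2\sum_IS_I^2\,\mathrm{dist}(p_I,[0,6])^2 .
\]
The universal constants $c_0\le1$ and $C_0$ are chosen in the proof of Lemma~\ref{lem:clock}. We write $b=-\nabla_\theta\Phi$.

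Since $|\partial_sH_{>\ell}|\lesssim2^{-\ell}$, we have
\begin{equation}\label{eq:G}
G_I\asymp1+Ge^{-H_{>\ell}(s)}\qquad\text{if }|s-t_I|\le6\cdot2^\ell .
\end{equation}
Together with Eq.~\eqref{eq:S}, this gives
\begin{equation}\label{eq:a}
a_{I'}\lesssim2^{-3(\ell-\ell')/4}a_I\qquad\text{if }\ell'\le\ell\text{ and }|t_{I'}-t_I|\le6\cdot2^\ell .
\end{equation}
Because $H_\ell\le8$, it also gives $a_I\lesssim a_{I'}$ when $I'$ is the predecessor of $I$.

\begin{lemma}[Regularity]\label{lem:reg}
The function $\Phi$ is $\mathcal O(G^3)$-smooth, with $\Phi(0)=0$ and $\Phi\ge-2GN$. At every point, $0\le b_I\lesssim GS_I$ and $\|b\|\lesssim K$.
\end{lemma}
\begin{proof}
All terms vanish at the origin. Also $\Phi\ge-c_0Gt+G((t-N-2)^+)^2\ge-2GN$.

The map $z\mapsto\psi(\|z^+\|)$ is the Moreau envelope of $K\|z^+\|$, so it is $1$-smooth. Its gradient is $Mz^+$ with $M=\min\{1,K/\|z^+\|\}$. Since $r_I\lesssim GS_I$, the bounds on $b$ follow.

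For smoothness, fix a direction $v=(v_t,(v_I)_I)$ in the variables $(t,\pi)$ and set
\[
A_{I'}=S_{I'}\Big(2^{-\ell'}|v_t|\,\mathbf 1\{t\in W_{I'}\}+\sum_{I:\ \ell\ge\ell',\ t_{I'}\in W_I}\frac{|v_I|}{S_I}\Big).
\]
The two targets $a_{I'}\sigma(u_{I'}(t))$ and $12a_{I'}\bar\chi(p_{I'})$ have first derivatives $\mathcal O(GA_{I'})$ along $v$. Their second derivatives along $v$ are $\mathcal O(GA_{I'}^2/S_{I'})$.

Write $j=\ell-\ell'$. The sum in $A_{I'}$ has at most $8$ terms for each $j$. By Cauchy--Schwarz, $(\sum_I2^{-3j/4}|v_I|)^2\lesssim\sum_I2^{-5j/4}v_I^2$. Each $I$ occurs for $\mathcal O(2^j)$ blocks $I'$ with a given $j$. With Eq.~\eqref{eq:S}, we obtain $\sum_{I'}A_{I'}^2\lesssim G\|v\|^2$.

The function $S_I\chi(\theta_I/S_I)$ has first derivative $\mathcal O(1)$ and second derivative $\mathcal O(1/S_I)$. The chain rule and $r_I\lesssim GS_I$ now show that $\psi(\rho)$ is $\mathcal O(G^3)$-smooth.

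For the integral, put $m(s)=\sum_{I:s\in W_I}|v_I|/S_I$. Then $m(s)^2\lesssim\sum_{I:s\in W_I}2^{-5\ell/4}v_I^2$. The second derivative of the integral along $v$ is, in absolute value,
\[
\lesssim G\Big(v_t^2+|v_t|m(t)+\int_\R m(s)^2ds\Big)\lesssim G\|v\|^2 .
\]
The last two terms of $\Phi$ are $\mathcal O(G^2)$-smooth.
\end{proof}

\begin{lemma}[The Clock Cannot Stop Early]\label{lem:clock}
There are universal constants $c_0,C_0,\delta>0$ such that the following holds. If
\[
\|\nabla_{(t,\pi)}\Phi\|\le\delta,\qquad\|\theta^-\|\le\delta,\qquad\|(b_I)_{I\in U}\|\le\delta(1+\|b\|),
\]
then the block $(0,N)$ is not small.
\end{lemma}
\begin{proof}
We choose $C_0$, then $c_0$, and finally $\delta<1$. Since $\theta_I\ge-1$, the function $\chi$ acts as the identity. Thus $b_I=M(r_I^{\rm d}+r_I^{\rm c})\asymp Mr_I$, where $M=\min\{1,K/\rho\}$. We have
\begin{equation}\label{eq:dt}
\partial_t\Phi=-c_0\big(Ge^{-H(t)}-H(t)\big)+M\sum_I2^{-\ell}r_I^{\rm d}a_I\sigma'(u_I(t))+2G(t-N-2)^+ .
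\end{equation}
All terms of the sum are nonnegative, so $t\le N+3$. Put $\epsilon_I=|\partial_{\pi_I}\Phi|$. We also have
\begin{equation}\label{eq:dp}
S_I\partial_{\pi_I}\Phi=-c_0P_I+12a_I\bar\chi'(p_I)Mr_I^{\rm c}+Z_I+2C_0G^2S_I^2\big((p_I-6)^+-p_I^-\big),
\end{equation}
where
\begin{align*}
P_I&=\int_0^t\big(1+Ge^{-H(s)}\big)\,\omega(u_I(s))\,\eta'(u_I(s)-p_I)\,ds,\\
Z_I&=M\sum_{I':\ \ell'<\ell,\ t_{I'}\in W_I}\big(r_{I'}^{\rm d}\sigma(u_{I'}(t))+12r_{I'}^{\rm c}\bar\chi(p_{I'})\big)\frac{\partial a_{I'}}{\partial p_I}.
\end{align*}
Here $0\le\partial a_{I'}/\partial p_I\lesssim a_{I'}$. By Eq.~\eqref{eq:a} and Cauchy--Schwarz, every $v\ge0$ satisfies
\begin{equation}\label{eq:feedback}
\sum_{I':\ \ell'<\ell,\ t_{I'}\in W_I}v_{I'}a_{I'}\lesssim a_I\sum_j2^{-3j/4}2^{j/2}\|v\|_{I,j}\le a_I(\cT v)_I .
\end{equation}
In particular, $|Z_I|\lesssim a_I(\cT b)_I$.

\medskip\noindent\emph{Step 1: every $p_I$ lies in $[-1,7]$.}
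We have $P_I\lesssim G2^\ell$. Since $b_{I'}\lesssim GS_{I'}$, we also have $(\cT b)_I\lesssim GS_I$. So the first three terms of Eq.~\eqref{eq:dp} are $\mathcal O(G^2S_I^2)$. Outside $[-1,7]$, the last term has absolute value at least $2C_0G^2S_I^2$. For large $C_0$, this contradicts $\epsilon_I\le1$. Hence $\bar\chi$ also acts as the identity.

\medskip\noindent\emph{Step 2: blocks with $u_I(t)\le0$ carry little gradient.}
For such a block, $r_I^{\rm d}\le\theta_I^-$. If $p_I\le0$, then also $r_I^{\rm c}\le\theta_I^-$.

If $p_I>0$, then $P_I=0$ and the last term of Eq.~\eqref{eq:dp} is nonnegative. The only negative contributions to $Z_I$ come from blocks with $p_{I'}<0$, and these have $r_{I'}^{\rm c}\le\theta_{I'}^-$. Eqs.~\eqref{eq:dp} and \eqref{eq:feedback} give $Mr_I^{\rm c}\lesssim\epsilon_I+(\cT\theta^-)_I$. By Eq.~\eqref{eq:T}, the norm of $b$ over all blocks with $u_I(t)\le0$ is $\mathcal O(\delta)$.

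\medskip\noindent\emph{Step 3: $\rho\le\sqrt\delta$.}
Suppose otherwise. Then $\|b\|\asymp\min\{\rho,K\}\ge\sqrt\delta$. The hypothesis and Step 2 give
\begin{equation}\label{eq:negl}
\sum_{I\in U\text{ or }u_I(t)\le0}r_I^2\lesssim\delta\rho^2 .
\end{equation}
So locked blocks of positive age carry at least half of $\rho^2$.

Let $\cM$ be the set of small blocks of age at least $1$. A locked block $I$ of positive age has its predecessor $I'$ in $\cM$, and $r_I\lesssim a_I\lesssim a_{I'}$. Therefore $\rho^2\lesssim\sum_{I\in\cM}a_I^2$. By the definition of $\cM$,
\begin{equation}\label{eq:hole}
r_I^{\rm d}\ge4a_I-2S_I\ge2a_I\qquad(I\in\cM).
\end{equation}

Let $\cM'$ consist of the blocks in $\cM$ of age at most $4$. The block of level $J$ has negative age, because $t\le N+3$. Thus every locked block in $\cM\setminus\cM'$ has an heir, and that heir lies in $\cM$. Starting from any block of $\cM$, follow heirs until a block of $\cM'\cup(\cM\cap U)$ is reached. At most $2^j$ blocks reach a given $I$ in $j$ steps, and Eq.~\eqref{eq:a} applies to each of them. Since $\sum_j2^j2^{-3j/2}<\infty$,
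\[
\rho^2\lesssim\sum_{I\in\cM\cap U}a_I^2+\sum_{I\in\cM'}a_I^2 .
\]
The first sum is $\mathcal O(\delta\rho^2)$ by Eqs.~\eqref{eq:negl} and \eqref{eq:hole}, so it can be absorbed. In particular, $\cM'$ is nonempty.

Let $I$ be a block of highest level in $\cM'$. Each level has at most four blocks in $\cM'$, and all of them start within $4\cdot2^\ell$ of $t_I$. Eq.~\eqref{eq:a} gives $\rho\lesssim a_I$. By Eqs.~\eqref{eq:hole} and \eqref{eq:S}, the term of $I$ in Eq.~\eqref{eq:dt} is at least
\[
8M2^{-\ell}a_I^2\gtrsim2^{-\ell}\min\{a_I^2,Ka_I\}\ge G_I .
\]
By Eq.~\eqref{eq:G}, $Ge^{-H(t)}\lesssim G_I$. None of these implied constants depends on $c_0$. For small $c_0$ we get $\partial_t\Phi\gtrsim G_I\ge1$, a contradiction. We now fix $c_0$.

\medskip\noindent\emph{Step 4: the reward rate is at least $1$.}
By Step 3, $\|b\|\lesssim\sqrt\delta$. Define
\[
x_I=2^{-\ell}\int_0^t\omega(u_I(s))\,\eta'(u_I(s)-p_I)\,ds,\qquad y_I=\epsilon_I+(\cT b)_I,\qquad z_I=\sum_{j\ge1}2^{-j/4}\|x\|_{I,j}.
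\]
Then $\|y\|\lesssim\sqrt\delta$. Since $p_I\ge-1$ and $\omega$ is nonincreasing on $[-1,\infty)$,
\begin{equation}\label{eq:hx}
h_I(s)\le x_I\qquad\text{for all }s\le t .
\end{equation}

Suppose that $x_I>0$. Then $p_I<6$, so Eq.~\eqref{eq:dp} gives $P_I\lesssim a_Iy_I$. Let $\mu_I$ be the probability measure on $W_I\cap[0,t]$ whose density is proportional to the integrand of $x_I$. This density is $\mathcal O(1/(2^\ell x_I))$. On $W_I$, Eq.~\eqref{eq:G} and $H_\ell\le8$ give $1+Ge^{-H}\gtrsim G_Ie^{-H_{<\ell}}$. By Jensen's inequality,
\[
x_I\exp\Big(-\int H_{<\ell}\,d\mu_I\Big)\lesssim\frac{P_I}{2^\ell G_I}\lesssim\frac{S_\ell}{2^\ell}\,y_I .
\]
By Eq.~\eqref{eq:hx} and the density bound, $\int H_{\ell-j}^2\,d\mu_I\lesssim2^{-j}\|x\|_{I,j}^2/x_I$. Hence $\int H_{<\ell}\,d\mu_I\lesssim z_I/\sqrt{x_I}$. If this integral is at most $1$, then $x_I\lesssim2^{-\ell}S_\ell y_I$. If not, then $x_I\lesssim z_I^2$. So for every block,
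\begin{equation}\label{eq:x}
x_I\lesssim\frac{S_\ell}{2^\ell}\,y_I+z_I^2 .
\end{equation}

Let $X_\ell$ be the norm of $x$ over the levels at most $\ell$, with $X_{-1}=0$. By Eq.~\eqref{eq:T}, the sum of $z_I^2$ over these levels is $\mathcal O(X_{\ell-1}^2)$. Eq.~\eqref{eq:x} then gives $X_\ell\lesssim\sqrt\delta+X_{\ell-1}^2$. For small $\delta$, induction on $\ell$ yields $\|x\|\lesssim\sqrt\delta$.

Now sum Eq.~\eqref{eq:x} over the blocks with $t\in W_I$. There are at most $8$ on each level. By Cauchy--Schwarz and Eq.~\eqref{eq:S},
\[
H(t)\lesssim\sqrt\delta\,(1+\sqrt J/K).
\]
For small $\delta$, this gives $H(t)\le\bar H$, where $\bar H=1+\sqrt J/K$. Since $G=e^{2\bar H}$, we conclude that $Ge^{-H(t)}-H(t)\ge e^{\bar H}-\bar H\ge1$.

\medskip\noindent\emph{Step 5: no deadline resists the clock.}
Suppose that $\sigma'(u)>0$, where $u=u_I(t)$. Then $1/2<u<5$, so $\eta(u-p_I)=h_I(t)\le x_I<1$. Hence $p_I>u-1/4\ge u/2$, and $12p_I\ge4u+1\ge\sigma(u)+1$. Because $r_I^{\rm c}\le\rho\le1\le a_I$, it follows that $r_I^{\rm d}=0$.

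The sum in Eq.~\eqref{eq:dt} therefore vanishes, and $\partial_t\Phi\le-c_0+2G(t-N-2)^+$. For $\delta<c_0$, this forces $t>N+2$. So $(0,N)$ has age greater than $1$. If it were small, Eq.~\eqref{eq:hole} would give $\rho\ge2$, contrary to Step 3.
\end{proof}

\subsection{Hiding a String}
\label{sec:lift}
Let $q\ge2$. Give every string $w$ over $[q]$ of length less than $N$ a label $\lambda(w)\in[q]$. Party $\sA$ holds the labels of the strings of even length, and party $\sB$ holds the others. Starting from the empty string and repeatedly appending the label produces a string $w^\star\in[q]^N$.

A string is \emph{consistent} for a party if it follows that party's labels at every step where they apply. The strings consistent for both parties are exactly the prefixes of $w^\star$. Let $w_I^\star$ be the prefix whose length is the depth of $I$.

Assign to all strings of length at most $N$ vectors $\bc_w$ in the unit ball of $\R^m$, at mutual distance at least $1/2$. By a volume argument, $m\lesssim N\log q$ suffices. Extend each $\theta_I$ to a vector $\by_I=(\theta_I,\bz_I)\in\R\times\R^m$.

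\begin{lemma}[Lifting]\label{lem:lift}
There are a universal constant $\eps_0>0$ and functions $\phi_\sA,\phi_\sB\ge0$ of $(\by_I)_I$ with the following properties. Each $\phi_\sP$ is determined by the labels of party $\sP$, vanishes at $\mathbf 0$, and is $\mathcal O(K)$-Lipschitz and $\mathcal O(G)$-smooth. At any point where $F=\Phi+\phi_\sA+\phi_\sB$ satisfies $\|\nabla F\|\le\eps_0$, the block $I=(0,N)$ has $\theta_I>0$ and $\|\bz_I/\theta_I-\bc_{w^\star}\|\le1/10$.
\end{lemma}
\begin{proof}
We choose universal constants in this order: $\kappa$ small, $\tau\ll\kappa$, $\Lambda$ large, and $\eps_0$ small. Implied constants in this proof do not depend on them.

\medskip\noindent\emph{Construction.}
For $\bv=(v^0,\bv')\in\R\times\R^m$, let $e_w(\bv)=\|\bv'-v^0\bc_w\|$. Define the cones $\mathcal C_w(\gamma)=\{\bv:e_w(\bv)\le\gamma v^0\}$. The cones $\mathcal C_w(1/5)$ meet only at $\mathbf 0$.

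Apply a fixed smooth cutoff to $e_w(\bv)/v^0$ to obtain a function $g_w$ with values in $[0,1]$ on the nonzero vectors. It is homogeneous of degree $0$, equals $1$ on $\mathcal C_w(1/10)$, and vanishes outside $\mathcal C_w(1/5)$. Define
\[
V_{\sP,I}(\bv)=\sum_wg_w(\bv)e_w(\bv)^2+\Big(1-\sum_wg_w(\bv)\Big)\|\bv\|^2,\qquad V_{\sP,I}(\mathbf 0)=0 .
\]
Here $w$ ranges over the strings that are consistent for $\sP$ and whose length is the depth of $I$. This function is homogeneous of degree $2$ and $\mathcal O(1)$-smooth.

Let $\xi$ be smooth and nondecreasing, with $\xi=0$ on $(-\infty,1]$ and $\xi=1$ on $[2,\infty)$. Let $\nu(x)=\tau^2\nu_1(x/\tau^2)$, where $\nu_1$ is smooth, nondecreasing, the identity on $[0,1]$, and constant on $[4,\infty)$. Put $\bv_I=\by_I/S_I$. For each guide $I'$ of $I$, define the \emph{guidance term}
\[
\Gamma_{I',I}=\sum_w\xi(v_{I'}^0)\,g_w(\bv_{I'})\,\nu\big(e_{\hat w}(\bv_I)^2\big).
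\]
Here $w$ ranges over all strings whose length is the depth of $I'$. If $I$ is deeper than $I'$, then $\hat w=(w,\lambda(w))$, and the term belongs to the party that holds these labels. Otherwise $\hat w$ is the prefix of $w$ whose length is the depth of $I$, and the term belongs to $\sA$. The block $I=(0,1)$ receives one more guidance term, $\nu(e_{w_I^\star}(\bv_I)^2)$, which also belongs to $\sA$. Finally, set
\[
Q_\sP=\sum_IS_I^2\Big(\kappa V_{\sP,I}(\bv_I)+\text{the guidance terms for $I$ that belong to $\sP$}\Big),\qquad\phi_\sP=\frac\Lambda G\,\psi\big(G\sqrt{Q_\sP}\big).
\]

Every guidance term $\Gamma$ is nonnegative and $\mathcal O(1)$-smooth in the variables $\bv$, so $\|\nabla\Gamma\|\lesssim\sqrt\Gamma$. Each block occurs in $\mathcal O(1)$ terms, and the scales within a term are comparable. Thus $Q_\sP$ is $\mathcal O(1)$-smooth in the variables $\by$, and $\|\nabla Q_\sP\|\lesssim\sqrt{Q_\sP}$. We have
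\[
\nabla\phi_\sP=\tfrac12\Lambda GM_\sP\nabla Q_\sP,\qquad M_\sP=\min\big\{1,K/(G\sqrt{Q_\sP})\big\}.
\]
It follows that $\phi_\sP$ is $\mathcal O(\Lambda K)$-Lipschitz and $\mathcal O(\Lambda G)$-smooth.

\medskip\noindent\emph{Test directions.}
Fix a point with $\|\nabla F\|\le\eps_0$. Call $I$ \emph{aligned} if $\bv_I\in\mathcal C_{w_I^\star}(1/10)$. Let $\bX_I=(0,\bv_I'-v_I^0\bc_{w_I^\star})$ if $I$ is aligned, and $\bX_I=\bv_I$ otherwise. For an unaligned block, at least one party has no consistent string $w$ of the right length with $\bv_I\in\mathcal C_w(1/10)$. Hence, for every block,
\begin{equation}\label{eq:V}
\langle\nabla V_{\sP,I},\bX_I\rangle=2V_{\sP,I},\qquad V_{\sA,I}+V_{\sB,I}\asymp\|\bX_I\|^2,\qquad e_{w_I^\star}(\bv_I)\lesssim\|\bX_I\| .
\end{equation}
If $I'$ is unaligned and $\xi(v_{I'}^0)>0$, then $\|\bX_{I'}\|\ge1$. Therefore $\Gamma_{I',I}\lesssim\|\bX_{I'}\|^2+\|\bX_I\|^2$ in all cases. With $E^2=\sum_IS_I^2\|\bX_I\|^2$, this gives $Q_\sP\lesssim E^2$.

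The derivative of $\Gamma_{I',I}$ along $\bX_{I'}$ is zero if $I'$ is aligned, and nonnegative otherwise. Its derivative along $\bX_I$ is nonnegative, except possibly when $I$ is aligned and the active string has $\hat w\ne w_I^\star$.

In that exceptional case, $\|\bX_{I'}\|\ge1$. The derivative vanishes unless $e_{\hat w}(\bv_I)\le2\tau$. If this holds, then $v_I^0/2\le2\tau+v_I^0/10$, so $\|\bX_I\|\le\tau/2$. The derivative is therefore at least $-\mathcal O(\tau\sqrt{\Gamma_{I',I}}\,\|\bX_{I'}\|)$.

\medskip\noindent\emph{Step 1: $M_\sA=M_\sB=1$.}
This is clear if $E=0$. Otherwise let $\bar M=\min\{1,K/(GE)\}$. Then $M_\sP\gtrsim\bar M$ and $M_\sP\sqrt{Q_\sP}\lesssim\bar ME$. By Eq.~\eqref{eq:V} and Cauchy--Schwarz, the derivative of $\phi_\sA+\phi_\sB$ along $(S_I\bX_I)_I$ is at least
\[
\frac{\Lambda G}{2}\sum_\sP M_\sP\Big(2\kappa\sum_IS_I^2V_{\sP,I}-\mathcal O\big(\tau E\sqrt{Q_\sP}\big)\Big)\gtrsim\kappa\Lambda G\bar ME^2 .
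\]
It is also at most $(\|b\|+\eps_0)E\lesssim KE$. So $\min\{GE,K\}\lesssim K/(\kappa\Lambda)$. For large $\Lambda$, we get $G\sqrt{Q_\sP}\le K$ for both parties.

Write $Q=Q_\sA+Q_\sB$ and $\epsilon_I=\|\nabla_{\by_I}F\|$. We now have
\begin{equation}\label{eq:block}
\nabla_{\by_I}F=-(b_I,\mathbf 0)+\tfrac12\Lambda G\,\nabla_{\by_I}Q .
\end{equation}

\medskip\noindent\emph{Step 2: unaligned blocks are close to zero.}
Let $I$ be unaligned, and take the inner product of Eq.~\eqref{eq:block} with $\by_I$. All guidance terms contribute nonnegatively. Thus $\kappa\Lambda G\|\by_I\|^2\lesssim b_I\theta_I+\epsilon_I\|\by_I\|$, which gives
\begin{equation}\label{eq:weak}
S_I\|\bX_I\|\lesssim\frac{b_I+\epsilon_I}{\kappa\Lambda G}\lesssim\frac{S_I}{\kappa\Lambda}.
\end{equation}
If $\theta_I<0$, the term $b_I$ can be dropped. Aligned blocks have $\theta_I\ge0$, so $\|\theta^-\|\lesssim\eps_0$.

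For large $\Lambda$, Eq.~\eqref{eq:weak} gives $\|\bv_I\|\le\tau/2$. Hence an unaligned block is small and has $e_{w_I^\star}(\bv_I)\le\tau$. Every term in which it acts as a guide vanishes near our point. In particular, the exceptional case above does not occur.

\medskip\noindent\emph{Step 3: if $I$ is aligned or $I\in U$, then}
\begin{equation}\label{eq:strong}
S_I\|\bX_I\|\lesssim\frac{\epsilon_I}{\kappa\Lambda G}.
\end{equation}
For $\theta_I<0$, this was shown in Step 2. Otherwise, take the inner product of Eq.~\eqref{eq:block} with $\mathbf Y=(0,\bz_I-\theta_I\bc_{w_I^\star})$, so that $b_I$ drops out.

If $I$ is aligned, then $\mathbf Y=S_I\bX_I$, and the derivative of $Q$ along $\mathbf Y$ is at least $4\kappa\|\mathbf Y\|^2$.

If $I\in U$ is unaligned, then $\theta_I\ge0$ gives $\|\mathbf Y\|\asymp\|\by_I\|=S_I\|\bX_I\|$. Since $I$ is small, either $I=(0,1)$ or $I$ has a guide that is not small. Such a guide is aligned and has $\xi=1$. In both cases one guidance term contributes $2\|\mathbf Y\|^2$, and the others contribute nonnegatively. The terms $V_{\sP,I}$ contribute at least $-\mathcal O(\kappa)\|\mathbf Y\|^2$. For small $\kappa$, Eq.~\eqref{eq:strong} follows.

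In particular, Eq.~\eqref{eq:weak} holds for every block.

\medskip\noindent\emph{Step 4: conclusion.}
Let $I\in U$. The terms $V_{\sP,I}$ and the guidance terms for $I$ contribute $\mathcal O(S_I\|\bX_I\|)$ to $\partial_{\theta_I}Q$. A term in which $I$ guides $I''$ contributes only through $\xi'$, and this contribution is $\mathcal O(S_{I''}\|\bX_{I''}\|^2)$. Eqs.~\eqref{eq:block}--\eqref{eq:strong} give
\[
b_I\lesssim\frac{\epsilon_I}{\kappa}+\frac1{\kappa^2\Lambda}\sum_{I''\text{ guided by }I}(b_{I''}+\epsilon_{I''}).
\]
Hence $\|(b_I)_{I\in U}\|\lesssim\eps_0/\kappa+(\|b\|+\eps_0)/(\kappa^2\Lambda)$. Also $\nabla_{(t,\pi)}\Phi=\nabla_{(t,\pi)}F$. For large $\Lambda$ and small $\eps_0$, all hypotheses of Lemma~\ref{lem:clock} hold. So $(0,N)$ is not small, and by Step 2 it is aligned.
\end{proof}

\subsection{Reduction from Pointer Chasing}
\label{sec:comm}
In a \emph{phase}, the two parties simultaneously send each other $B'$ bits.

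\begin{lemma}\label{lem:pc}
Let the labels be independent and uniform, and let $N$ be even. After $r<N/2$ phases of a randomized protocol, a fixed party outputs $w^\star$ with probability at most $1/q+r\sqrt{B'/q}$.
\end{lemma}
\begin{proof}
Let $s(r,N)$ be the best success probability. For $N\ge2$ we have $s(0,N)\le1/q$, because one of the first two symbols is uniform and independent of the party's input.

For $r\ge1$, fix the random string. Let $\mathsf m=(\mathsf m_\sA,\mathsf m_\sB)$ be the first messages, and let $v=(v_1,v_2)$ be the first two symbols of $w^\star$. Let $Y=(Y_\sA,Y_\sB)$ be the parties' labels in the subtree rooted at $v$. Given $v$, the two inputs are independent and $Y$ is uniform. The mutual information therefore satisfies
\[
\mathbb I(Y;\mathsf m\mid v)=\mathbb I(Y_\sA;\mathsf m_\sA\mid v)+\mathbb I(Y_\sB;\mathsf m_\sB\mid v).
\]
Given $v_1$, the symbol $v_2$ is uniform and independent of the input of $\sA$. The labels of $\sA$ in the $q$ candidate subtrees are independent, so their mutual informations with $\mathsf m_\sA$ sum to at most $B'$. The first term is thus at most $B'/q$.

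Likewise, $v_1$ is uniform and independent of the input of $\sB$. The labels of $\sB$ in the subtree rooted at $v_1$ determine $(v_2,Y_\sB)$. So the second term is also at most $B'/q$.

By Pinsker's inequality, the law of $Y$ given $(v,\mathsf m)$ has expected total variation distance at most $\sqrt{B'/q}$ from the uniform law. Given $(v,\mathsf m)$, the two inputs remain independent. The parties can therefore use an instance of depth $N-2$ as $Y$, sample the rest of their inputs privately from the conditional laws, and run the remaining phases. This gives $s(r,N)\le s(r-1,N-2)+\sqrt{B'/q}$, and the lemma follows by induction.
\end{proof}

\begin{proof}[Proof of the lower bound]
\emph{The instance.} Let $\mathcal V_\sA$ and $\mathcal V_\sB$ be sets of at least $n/4$ nodes at distance $D_0$. Set $F_i=\Phi+(n/|\mathcal V_\sP|)\phi_\sP$ for $i\in\mathcal V_\sP$, and $F_i=\Phi$ for the other nodes. The average of the $F_i$ is $F$. By Lemmas~\ref{lem:reg} and \ref{lem:lift}, there is a universal $C_1\ge1$ such that every $F_i$ is $C_1G^3$-smooth and $\|\nabla F_i-\nabla F\|\le C_1K$. Also $F(\mathbf 0)-\inf F\le2GN$. Put
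\[
K=\frac{\eps_0\zeta}{C_1\eps},\qquad\gamma=\frac{C_1G^3\eps}{\eps_0L},\qquad f_i(\bx)=\frac{\eps\gamma}{\eps_0}F_i(\bx/\gamma).
\]
For large $C$, the hypothesis $\zeta\ge C\eps$ gives $K\ge1$. Assumptions~\ref{as1} and \ref{as3} hold. Assumption~\ref{as2} holds if $C_2G^4N\le T$, where $C_2=2C_1/\eps_0^2$. This is ensured by taking $N$ to be the largest power of two with
\[
N\le C_2^{-1}\,T\exp\big(-8-8\sqrt{\log_2T}/K\big).
\]
For large $T$, we have $N\ge8$.

Let $B'=n^3B$ and $q=16N^2B'$, and draw the labels uniformly. There are fewer than $2N$ blocks, so the construction uses $\mathcal O(N^2\log q)=\mathcal O(T^2\log(nBT))$ coordinates. Any remaining coordinates are unused. By Lemma~\ref{lem:lift}, every $\hat\bx$ with $\|\nabla f(\hat\bx)\|\le\eps$ determines $w^\star$, through a decoding rule that does not use the labels.

\emph{Simulation.} Divide the rounds of a protocol into groups of $h=\lceil D_0/2\rceil$. Suppose that both parties know all messages of the earlier groups. Given these and the random string, the messages of node $i$ in the current group depend only on the functions within distance $h-1$ of $i$.

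Since $2(h-1)<D_0$, no node is that close to both $\mathcal V_\sA$ and $\mathcal V_\sB$. Every message of the group can therefore be computed by one of the parties alone. The parties exchange all of these messages in one phase of at most $n^2hB\le B'$ bits each. At the end, a party that knows $f_1$ computes $\hat\bx$.

By Lemma~\ref{lem:pc}, a protocol with at most $h(N/2-1)$ rounds succeeds with probability at most $1/q+1/8<1/2$ on the random instance. Hence $R^\star>h(N/2-1)\ge D_0N/8$, which is the stated bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $T_R=C_3R\exp(C_3\sqrt{\log R})$. For a large universal $C_3$, we have $T_R\ge C$ and $cT_Re^{-\sqrt{\log T_R}}>R$. Put $\eps=\min\{\zeta/C,\sqrt{L\Delta/T_R}\}$. Apply the lower bound of Theorem~\ref{thm} with the initial gap $T_R\eps^2/L\le\Delta$. Its dimension condition holds because $T_R^2\log(nBT_R)\lesssim R^3\log(nB)$. We obtain $R^\star>R$. So on some instance the output has gradient norm greater than $\eps$ with probability greater than $1/2$.
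\end{proof}

\end{document}
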